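# Transmission of information via the non-linear Schrödinger lattice: The vanishing capacity of long fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-linear Schrödinger equation is integrable, and it has long been hoped that its conserved quantities protect information from the Kerr effect over any distance. We show that this fails for its integrable discretization at normal dispersion, the defocusing Ablowitz–Ladik lattice, with white amplifier noise distributed along the fiber. Fix the signal power and the total noise power, the latter as small as one likes. Then the capacity per sample tends to zero as the fiber length and the number of samples grow. This holds over all inputs and all receivers, whereas the linear fiber keeps its Shannon capacity at every length. The noise localizes the Zakharov–Shabat eigenfunctions, jitter erases their positions, and the unordered eigenvalues that remain carry no information per sample. The proof gives no rate of decay and does not cover the focusing or continuum equations.

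## I. Introduction

The envelope of a light signal in a silica fiber obeys the non-linear Schrödinger equation (NLSE)
$$i\partial_tu+\partial_x^2u\pm2|u|^2u=0,\tag{1}$$
where $t$ is distance along the fiber and $x$ is time in the comoving frame. The lower sign describes normal dispersion, the regime of dark solitons. For either sign the eigenvalues of the Zakharov–Shabat operator are conserved.

A linear fiber with signal power $P$ and accumulated noise power $N$ has capacity $\log(1+P/N)$ per sample, whatever its length. How much of this survives the non-linearity? Mitra and Stark [3] found a rate that peaks at finite power, but for a particular multiplexing scheme. Hasegawa and Nyu [4], and later Yousefi and Kschischang [5], proposed to avoid such limits by signaling with the scattering data.

Kazakopoulos and Moustakas [1] applied this idea to the dense soliton gas produced by a Gaussian input. They obtained a large rate from the eigenvalues, and left open how much of it is lost to Gordon–Haus jitter [6]. They returned to the low-noise limit in [2]. Simulations show that spectral signaling deteriorates for long bursts [7], but this too concerns one kind of receiver.

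Less is known about upper bounds. Kramer, Yousefi and Kschischang [8] proved the bound $\log(1+P/N)$, which does not see the non-linearity. Large losses at high power are known without dispersion [9], and for a split-step model with a fixed number of samples [10]. We know of no published upper bound for a dispersive fiber that holds for all inputs and tends to zero with the length at fixed $P/N$.

We prove such a bound for the Ablowitz–Ladik discretization [11] of (1) with the lower sign. The signal has $n$ complex samples $u_x$, $x\in\mathbb Z/n\mathbb Z$. Put
$$\alpha_x=\frac{u_x}{|u_x|}\sqrt{1-e^{-|u_x|^2}},\qquad \mathcal H=2\operatorname{Re}\sum_x\alpha_x\bar\alpha_{x+1}.$$
The channel is
$$du_x=i\frac{\partial\mathcal H}{\partial\bar u_x}\,dt+\sqrt{N/L}\;dW_x,\qquad u(0)=X,\quad 0\le t\le L,\tag{2}$$
where the $W_x$ are independent complex Brownian motions with $E|W_x(t)|^2=t$.

Without noise, (2) is the lattice equation $\dot\alpha_x=i(1-|\alpha_x|^2)(\alpha_{x+1}+\alpha_{x-1})$. For small, slowly varying signals this reduces to (1), up to a rotating phase. The variables $u_x$ are the canonical ones, and the conserved energy is $\sum|u_x|^2$. The capacity per sample is
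$$\mathsf C(n,L)=\frac1n\sup\{I(X;u(L)):E\|X\|^2\le nP\}.$$

**Theorem.** *For all fixed $P,N>0$, $\mathsf C(n,L)\to0$ as $\min(n,L)\to\infty$.*

No relation between $n$ and $L$ is needed, so continuous transmission ($n\to\infty$ first) is included. The receiver sees $u(L)$ exactly. Suppose instead that the noise power per unit length is $\epsilon$. Then the theorem says that a fixed positive rate can be sustained at fixed $P$ only over distances $o(1/\epsilon)$. A linear fiber sustains it over distances of order $1/\epsilon$.

Entropy production keeps the density of the signal, given the message, smooth. Its logarithmic gradient is therefore a bounded solution of the linearized equation. We show that the signal is a gas of localized modes whose velocities depend non-degenerately on their eigenvalues. A bounded perturbation then has no room to shift individual eigenvalues, because the resulting jitter would grow. By symplectic duality, the density does not depend on the positions of the modes. What is left is a permutation channel.

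Several ideas are borrowed. The use of entropy production comes from the theory of hydrodynamic limits [12], and loss of information by shear is related to enhanced dissipation [13]. The velocities are those of soliton gas kinetics [14]. Aggarwal [15] justified them for the equilibrium Toda lattice by following localization centers, as we do. Permutation channels are studied in [16].

## II. The Received Signal

We bound $I(X;u(L))/n$ along an arbitrary sequence with $n,L\to\infty$, and pass to subsequences freely. By concavity we may take the law of $X$ to be invariant under cyclic shifts. Constants $C$ may depend on $P$ and $N$. A dot denotes the real inner product on $\mathbb C$.

The drift in (2) is divergence free, couples nearest neighbors, and has bounded derivatives of all orders. Let $s(t)$ be the logarithmic gradient of the density of $u(t)$ given $X$, evaluated at $u(t)$. De Bruijn's identity gives
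$$\frac d{dt}h(u(t)|X)=\frac N{4L}E\|s(t)\|^2 .$$
With Stam's inequality [17] this yields $h(u(t)|X)\ge n\log(\pi eNt/L)$. The power constraint yields $h(u(t)|X)\le n\log(\pi e(P+N))$. Hence
$$\frac1L\int_{L/2}^LE|s_x(t)|^2dt\le C.\tag{3}$$

Let $\Phi_t$ be the noiseless flow and put $T=\sqrt{\log L}$. Take independent uniform variables $t_1\in[3L/4,L]$ and $t_2\in[0,T]$, and set
$$X'=(X,t_1,t_2),\qquad Z=\Phi_{-t_2}u(t_1).$$
Then $I(X;u(L))\le I(X';Z)$. Let $s$ be the logarithmic gradient of the density of $Z$ given $X'$.

For a fixed noise path, the map $\tilde\Phi$ from time $t_1-t_2$ to time $t_1$ preserves volume. Integration by parts therefore gives
$$s=E\big[(D\tilde\Phi^{-1}D\Phi_{t_2})^{\mathsf T}s(t_1-t_2)\,\big|\,X',Z\big].$$
The two Jacobians are taken along trajectories with the same endpoint. By Gronwall's inequality, the $(x,x')$ entry of $D\tilde\Phi^{-1}D\Phi_{t_2}-I$ has mean square at most $e^{CT-|x-x'|}/L$. By (3),
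$$s=s'+s'',\qquad E|s'_x|^2\le C,\qquad E|s''_x|\to0.\tag{4}$$

Since $\Phi_t$ is symplectic, the linearized flow carries $is$ to the corresponding field of $\Phi_tZ$. This replaces $t_2$ by $t_2-t$, so the law of the pair $(Z,is)$ changes by at most $|t|/T$ in total variation. We may therefore pass to a local limit $(u,v)$ of $(Z,is)$, with the following properties.

* $u$ solves the noiseless equation on $\mathbb Z\times\mathbb R$, and $v$ solves its linearization. The pair is stationary in $x$ and $t$, and $E|u_x|^2+E|v_x|^2\le C$.
* Finitely many sites of $u$, given all the others, have a density with logarithmic gradient $E[-iv|u]$.
* The finite-dimensional laws of $Z$ converge in total variation, being tight and bounded in $W^{1,1}$.

From now on $u$ denotes this limit. Let $\mathcal I$ and $\mathcal I'$ be the events of $u$, and of $(u,v)$, that are invariant under both shifts.

Let $\Xi$ consist of $X'$ and all sites of $Z$ except $0\le x\le\sqrt n$. A *test variable* is a uniformly bounded function of $\Xi$, of $Z_0,\dots,Z_m$ for a fixed $m$, and of independent auxiliary variables. We pass to the limit jointly with any test variable $\phi$. A Hamiltonian vector field in the single variable $u_x$ is divergence free, so
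$$E[\phi\;v_x\cdot\nabla_xF(u)]=0\qquad(x>m)\tag{5}$$
whenever $F$ is smooth in $u_x$ and $|\nabla_xF|\le C(1+|u_x|)$.

We will also use an elementary inequality. A probability density $\pi$ on an interval of length $\Delta$ satisfies
$$\Delta\sup\pi\le1+\Delta\int|\pi'|,\qquad\text{hence}\qquad\log\Delta-h(\pi)\le\log\Big(1+\Delta\int|\pi'|\Big).\tag{6}$$

## III. Dark Solitons

The lattice equation is the compatibility condition of $\Psi_{x+1}=A_x\Psi_x$ and $\partial_t\Psi_x=B_x\Psi_x$, where $z=e^{i\lambda}$ and
$$A_x=\frac{e^{|u_x|^2/2}}{z^{1/2}}\begin{pmatrix}z&-\bar\alpha_x\\-\alpha_xz&1\end{pmatrix},\qquad
B_x=i\begin{pmatrix}\beta_x&\bar\alpha_x-\bar\alpha_{x-1}/z\\\alpha_{x-1}z-\alpha_x&-\beta_x\end{pmatrix},$$
with $\beta_x=\operatorname{Re}(\alpha_{x-1}\bar\alpha_x)-\cos\lambda$. The first equation is the Szegő recursion. It is equivalent to the eigenvalue problem of a unitary CMV matrix [18], the lattice form of the hermitian Zakharov–Shabat operator.

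### Finite pulses

A *box* of length $m$ consists of the sites $0,\dots,m-2$, closed by $\alpha_{m-1}=e^{i\varphi}$. We take $\varphi$ uniform and add a standard Gaussian $\kappa$. These are the auxiliary variables.

The $\alpha_x$ are the Verblunsky coefficients of a probability measure $\sum_{i=1}^mw_i\delta_{z_i}$, with $z_i=e^{i\lambda_i}$. Let $q_i(x)$ be the squared modulus of the $i$th normalized eigenvector at $x$. The *gap* is the least distance between two eigenvalues. We use three known facts.

**(B1)** [19] Put $\theta_i=\log w_i+\kappa$. The map $(u_0,\dots,u_{m-2},\varphi,\kappa)\mapsto(\lambda_i,\theta_i)_i$ is a bijection onto unordered $m$-tuples with distinct $\lambda_i$. Its Jacobian is a constant of size $e^{O(m)}$. The derivative $\partial/\partial\theta_i$ moves $u$ along a fixed multiple of the Hamiltonian vector field of $\lambda_i$.

**(B2)** (Heine's formulas [18].) Let $R_k=\sum_{x<k}|u_x|^2$ and
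$$\mathcal Z_k=\sum_{|I|=k}\ \prod_{i\in I}w_i\prod_{i<l\in I}|z_i-z_l|^2 .$$
Then $\mathcal Z_{k+1}/\mathcal Z_k=e^{-R_k}$. The terms of $\mathcal Z_k$, normalized, define a determinantal random set $I_k$ with
$$P(i\in I_k)=\sum_{x<k}q_i(x),\qquad\bar\alpha_{k-1}=-E\prod_{i\in I_k}(-z_i).$$
These sets can be coupled so that they increase with $k$, because their projection kernels increase [20].

**(B3)** Cutting a box, or changing a boundary condition, changes the number of eigenvalues in any arc by $O(1)$. Suppose that a unit eigenfunction on the line has norm at most $\epsilon$ at the ends of the box and outside it. Then it gives a box eigenvalue within $C\epsilon$, whose eigenfunction is within $C\epsilon/\mathrm{gap}$.

Differentiating (B2) at fixed $\theta$, and keeping one term of $\mathcal Z_{m-1}$, gives respectively
$$\Big|\frac{\partial u_x}{\partial\lambda_i}\Big|\le\frac{Cm(1+|u_x|)}{\mathrm{gap}},\qquad
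0\le-\log w_i\le R_{m-1}+\sum_{l\ne i}\log|z_i-z_l|^2.\tag{7}$$

### The infinite line

For $\operatorname{Im}\lambda>0$ there are solutions $\Psi^-=\psi^-(b,1)^{\mathsf T}$ and $\Psi^+=\psi^+(1,g)^{\mathsf T}$ that decay at $-\infty$ and $+\infty$ respectively. They satisfy $|b|<1$ and $|g|\le|z|$. Since $B$ is bounded, they may be taken to solve both linear equations. The matrix
$$M=\frac1{1-bg}\begin{pmatrix}1+bg&2b\\2g&1+bg\end{pmatrix}$$
has positive real part. Its diagonal entries are the Carathéodory function of the spectral measure $\mu_x$ at site $x$ [18,21].

For two points $p,p'$ of $\mathbb Z\times\mathbb R$, put $f=\log(\psi^-(p')/\psi^-(p))$. With primes denoting values at $p'$, the transfer matrix from $p$ to $p'$ is
$$U=\frac{e^{f}}{1-bg}\binom{b'}1(-g,\ 1)+\frac{e^{-f}}{1-b'g'}\binom1{g'}(1,\ -b).\tag{8}$$
It is entire in $\lambda$ and lies in $SU(1,1)$ for real $\lambda$. Hence $\|U(\bar\lambda)\|=\|U(\lambda)\|$.

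We call a system of increments in $x$ and $t$ a *closed form* if its integral between two points does not depend on the path. Suppose that it is stationary and integrable. The ergodic average of each component along its own direction is then invariant under both shifts. So the integral from $(0,0)$ to $(\lfloor c_0t\rfloor,t)$, divided by $t$, converges in $L^1$ to the conditional mean of the $t$-component plus $c_0$ times that of the $x$-component.

For $f$ we write this limit as $\Omega_2+c_0\Omega_1$. Put $\nu=E[\mu_0|\mathcal I]$, the density of states. Thouless' formula [18] gives the Lyapunov exponent on the real axis:
$$\gamma(\lambda)=\operatorname{Re}\Omega_1(\lambda)=\tfrac12E[|u_0|^2|\mathcal I]+\int\log|e^{i\lambda}-e^{i\lambda'}|\,d\nu(\lambda')\ge0 .$$

**Lemma 1.**

(i) *In a box of length $m$, $P(\mathrm{gap}\le\eta)\le Cm^5\eta$.*

(ii) *There is an $\mathcal I$-measurable $\mathcal K$ with $E\mathcal K\le C$ such that $\nu(J)\le\mathcal K|J|^{1/3}$ for all arcs $J$. Consequently $\gamma$ is $\frac13$-Hölder with constant $C\mathcal K$.*

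(iii) *$E\int|\log\gamma|\,d\nu<\infty$.*

*Proof.* (i) For the box and real $\lambda$, the functions $b_x$ and $g_x$ are unimodular. Their phases increase with $\lambda$, by at most $2\pi m$ per period. The eigenvalues solve $b_xg_x=1$.

Suppose two eigenvalues lie in an arc of length $\eta<\pi$. Across that arc the two phases together advance by at least $2\pi$, at every $x$. Let $x$ be the last site at which $g_x$ advances by at least $\pi$. Then $b_{x+1}$ also advances by at least $\pi$.

For either of these two functions, the set of $\lambda$ such that its phase advances by $\pi$ over $[\lambda,\lambda+2\eta]$ has measure at most $4m\eta$. The two sets overlap in measure at least $\eta$. The rotation $\alpha_{x'}\to e^{i(x'-x)\vartheta}\alpha_{x'}$, $x'\ge x$, translates the set belonging to $g_x$ and fixes the other. So such an overlap occurs for at most a fraction $Cm^2\eta$ of the angles $\vartheta$. The derivative of the density along this rotation has $L^1$ norm at most $Cm^2$. Apply (6) on each orbit and sum over $x$.

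(ii) The rotation $\alpha_x\to e^{i(x+1)\vartheta}\alpha_x$ rotates the whole spectrum of the box. Since $\mathcal I$ is determined by the sites outside the box, (6) and (B3) give
$$\nu(J)\le C/m+Cm^2|J|\,\big(1+E[\,|u_0||v_0|\mid\mathcal I]\big).$$
Take $m\approx|J|^{-1/3}$.

(iii) By Stam's inequality the box variables have entropy at least $-Cm$. We bound the same entropy from above in the coordinates (B1). The unordered eigenvalues occupy volume $(2\pi)^m/m!$. Also $|\theta_i|\le\Theta_i+|\kappa|$, where $\Theta_i$ is the last expression in (7). Hence
$$E\,\frac1m\sum_i\log\frac{\Theta_i+|\kappa|+2}m\ge-C.$$
Let $\gamma_\epsilon$ be defined as $\gamma$ is, with $|e^{i\lambda}-e^{i\lambda'}|$ replaced by its maximum with $\epsilon$. Then $\Theta_i/m\le2\gamma_\epsilon(\lambda_i)+o(1)$. Letting $m\to\infty$ gives $E\int\log(\gamma_\epsilon+\epsilon)\,d\nu\ge-C$. Now let $\epsilon\downarrow0$. ∎

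Next we use spectral averaging, in the manner of Simon and Wolff [22]. We have
$$b_0g_0=zb_0\,\frac{\alpha_0+g_1}{1+\bar\alpha_0g_1}.$$
Let $u_0$ range over a compact set. If $|g_1|$ is not close to 1, this product stays away from the unit circle. If $|g_1|$ is close to 1, its argument is a submersion in $\alpha_0$, while $1-|b_0g_0|$ changes only by a bounded factor. In both cases $\int\operatorname{Re}M_{11}\,d^2u_0$ is bounded uniformly in $\lambda$. Therefore
$$E[\mu_0\,|\,u_x,\ x\ne0]\ \text{ is absolutely continuous.}\tag{9}$$

For Lebesgue-almost every $\lambda$ the Oseledets limits exist at $\pm\infty$, and this property does not depend on $u_0$. By (9) they exist for $\mu_0$-almost every $\lambda$. By Lemma 1(iii), $\gamma>0$ there. By Schnol's theorem [23] there is also a polynomially bounded solution, which must then decay.

The spectrum is thus pure point and simple. The weights $q_j(x)=\mu_x\{\lambda_j\}$ sum to one in each index and satisfy
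$$|x|^{-1}\log q_j(x)\to-2\gamma(\lambda_j).$$
As in [1], we call these modes *solitons*. The center $x_j$ is the first maximum point of $q_j$. Since $B$ is bounded, each soliton persists for all $t$ with the same eigenvalue.

There is one soliton per site on average. We write $P^*$ for the law of a typical one, that is, $E^*F=E\sum_{j:x_j=0}F(j)$. By stationarity a shift-invariant property of the typical soliton has the same law at all times. Given $\mathcal I'$, its eigenvalue has law $\nu$.

Call a soliton $K$*-regular* if $q_j(x)\le Ke^{-|x-x_j|/K}$ for all $x$. Put $\eta_t(d)=(t(1+d))^{-1/2}$.

**Lemma 2.** *Fix $K,K'$. Call $j$ isolated if no other $K$-regular soliton $k$ satisfies both*
$$|x_k-x_j|\le K'\varepsilon t\quad\text{and}\quad|\lambda_k-\lambda_j|\le K'\eta_t(|x_k-x_j|).$$
*Then $P^*(j\text{ is isolated})\to1$ as $t\to\infty$ and then $\varepsilon\to0$.*

*Proof.* Let $x_j=0$. Only finitely many regular solitons lie within a fixed distance $d_1$. Their eigenvalues differ from $\lambda_j$, so they cause no trouble as $t\to\infty$.

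If $|x_k|\in[d,2d)$ with $d\ge d_1$, then by (B3) $\lambda_k$ is exponentially close to the spectrum of a box on $[1,3d]$ or $[-3d,-1]$. So failure forces $\lambda_j$ into a set that does not depend on $u_0$. Its measure is at most a constant times the sum, over dyadic $d$ from $d_1$ to $K'\varepsilon t$, of $d(\eta_t(d)+e^{-d/CK})$. This is small when $\varepsilon$ is small and $d_1$ is large. Apply (9). ∎

## IV. Soliton Velocities

Let $D$ be either $\partial=\partial/\partial\lambda$ or the derivative $\delta$ in the direction $v$. Let $\Pi$ project onto $\Psi^-$ along $\Psi^+$. Define $\omega_D$ to have $x$-component $\operatorname{tr}(\Pi A^{-1}DA)$ and $t$-component $\operatorname{tr}(\Pi\,DB)$. Differentiating the linear equations gives
$$Df=\int_p^{p'}\omega_D+\Big[\frac{g\,Db}{1-bg}\Big]_p^{p'}.\tag{10}$$
In particular $\omega_D$ is closed.

We have $\Pi=\frac12(I-M\operatorname{diag}(1,-1))$. The matrices $A^{-1}DA$ and $DB$ are trigonometric polynomials that lie in $su(1,1)$ for real $\lambda$. The spectral representation of $M$ therefore gives, for each component,
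$$\omega_D=\mathcal T\sigma_D+(\text{a real trigonometric polynomial of degree}\le1),$$
$$\mathcal T\sigma(\lambda)=\int\tfrac12\cot\frac{\lambda-\lambda'}2\,d\sigma(\lambda').$$
Here $\sigma_D$ is a real measure carried by the eigenvalues. The coefficients of the polynomial are integrable.

The $x$-component $\sigma_\partial(x)$ equals $\mu_x$. For $\delta$, treating $|u_x|$ and $\arg u_x$ separately shows that every solution satisfies, for $|\operatorname{Im}\lambda|\le1$,
$$|\det(\Psi_{x+1},\delta A_x\Psi_x)|\le C|v_x|(|\Psi_x|^2+|\Psi_{x+1}|^2).\tag{11}$$
So the atom of $\sigma_\delta(x)$ at $\lambda_k$ is at most $C|v_x|(q_k(x)+q_k(x+1))$. The atoms of the $t$-components are at most $Cq_k(x)$ for $\partial$, and $C(|v_{x-1}|+|v_x|)q_k(x)$ for $\delta$.

For each $k$, these atoms make up a closed form that decays as $x\to\pm\infty$. Put
$$Q_k^D(x,t)=\sum_{x'<x}\sigma_D(x',t)\{\lambda_k\},\qquad\Sigma_k^D=Q^D_k(+\infty,t).$$
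Then $\Sigma_k^D$ is conserved, and the integral $\sigma_D^{p,p'}$ from $p$ to $p'$ has the atom $Q_k^D(p')-Q_k^D(p)$ at $\lambda_k$. We have $\Sigma_k^\partial=1$. The number
$$a_k=-\Sigma_k^\delta$$
is the first-order shift of $\lambda_k$ in the direction $v$. In a box the same formula gives $a_i^{\rm box}=v\cdot\nabla\lambda_i$.

Let $\bar\sigma_D=E[\sigma_D(0)|\mathcal I']$. Thus $\bar\sigma_\partial=\nu$ and $\bar\sigma_\delta=-\bar a\nu$, where $\bar a(\lambda_j)=E^*[a_j|\lambda_j,\mathcal I']$.

The conditional mean of the $t$-component of $\sigma_\partial$ is bounded by $C\nu$. By (10) and Lemma 1(ii), $\Omega_1$ and $\Omega_2$ are $\frac13$-Hölder up to the real axis. Where $\gamma>0$, define
$$c(\lambda)=-\operatorname{Re}\Omega_2(\lambda)/\gamma(\lambda).$$

**Lemma 3.**

(i) *$(x_j(t)-x_j)/t\to c(\lambda_j)$ in $P^*$-probability, and $|c|\le C$ $\nu$-almost everywhere.*

(ii) *Let $p=(x,0)$ and $p'=(x',t)$ with $x'-x=O(t)$. Up to a measure of mean total variation $o(t)$,*
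$$\sigma_D^{p,p'}=\sum_k\Sigma_k^D\big(1[x_k+c(\lambda_k)t<x']-1[x_k<x]\big)\,\delta_{\lambda_k}.$$
*In particular, the $t$-component of $\sigma_D$ has conditional mean $-c\,\bar\sigma_D$.*

*Proof.* Fix a rational $c_0$, and let $U$ be the transfer matrix from $(0,0)$ to $(\lfloor c_0t\rfloor,t)$. By (8), $t^{-1}\log\|U\|\le|\operatorname{Re}(\Omega_2+c_0\Omega_1)|+o(1)$ locally uniformly in the upper half-plane. By reflection the same holds in the lower one. Near the real axis, $t^{-1}\log\|U\|$ is bounded in probability.

Following Craig and Simon [24], we average this subharmonic function over small circles. This gives, uniformly for real $\lambda$,
$$t^{-1}\log\|U(\lambda)\|\le|\operatorname{Re}\Omega_2+c_0\gamma|+o(1).$$
For a soliton with $x_j=0$, the eigenfunction at $(\lfloor c_0t\rfloor,t)$ is therefore at least $\exp(-t\gamma|c_0-c(\lambda_j)|-o(t))$. It also decays at rate $\gamma$ from $x_j(t)$. Letting $c_0$ approach $c(\lambda_j)$ proves the convergence in (i).

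For each $k$, sum the absolute value of its atom over all translates of the path, and divide by $t$. The result is bounded by averages of identically distributed $P^*$-integrable variables. It is therefore uniformly integrable. For $D=\partial$ and $x'=x$ it is at most $C$ and tends to $|c(\lambda_k)|$, which completes (i).

The same sum for the difference of the two sides in (ii) tends to zero in probability, by (i) and exponential decay. It therefore tends to zero in mean. By stationarity, this mean is the mean total variation in (ii) divided by $t$. ∎

Define
$$\tau_D(\lambda)=\mathsf p_D(\lambda)+\int\tfrac12\cot\frac{\lambda-\lambda'}2\,\big(c(\lambda)-c(\lambda')\big)\,d\bar\sigma_D(\lambda').\tag{12}$$
Here $\mathsf p_D$ is the conditional mean of the polynomial part of the $t$-component, plus $c(\lambda)$ times that of the $x$-component. The integral converges absolutely for $\nu$-almost every $\lambda$, since $c$ is locally Hölder and $\bar\sigma_D$ is absolutely continuous. The function $\tau_\partial$ measures how strongly a change of eigenvalue is converted into jitter.

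**Lemma 4.** *$\tau_\partial\ne0$ $\nu$-almost everywhere.*

*Proof.* Almost every $\lambda_0$ has the following properties: $\gamma(\lambda_0)>0$; $\nu([\lambda_0-r,\lambda_0+r])=O(r)$; and $\Omega_1'$ has a finite non-zero non-tangential limit. Fix such a point, and put $c_0=c(\lambda_0)$ and $F=\Omega_2+c_0\Omega_1$.

On the real axis near $\lambda_0$ we have $\operatorname{Re}F=\gamma(c_0-c)$. In the half-plane, $F'$ is $\mathcal T((c_0-c)\nu)$ plus a real trigonometric polynomial.

Suppose that $|c(\lambda_0+r)-c_0|=O(|r|^a)$ with $a>0$ not an integer. Split the logarithmic potential at distance $2|r|$ from $\lambda_0$. Taylor expand the outer part, and use Lemma 1(ii) for the singularity in the inner part. For real $r$ this gives
$$\operatorname{Re}F(\lambda_0+r)=\sum_{1\le l<1+a}\tau^{(l)}r^l+O\big(|r|^{1+a}\log(1/|r|)\big),$$
with real coefficients and $\tau^{(1)}=\tau_\partial(\lambda_0)$. In non-tangential cones, $F'$ equals the derivative of this polynomial up to $O(|r|^a)$.

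We can take $a=1/3$. If $\tau_\partial(\lambda_0)=0$, the expansion shows that we can also take $a=5/4$. If then $\tau^{(2)}\ne0$, the point $\lambda_0$ is a strict local extremum of $c$, and there are only countably many of these. Otherwise $F'=o(r)$ in cones. By Cauchy's estimate, $(\Omega_2'/\Omega_1')'$ then has non-tangential limit zero at $\lambda_0$.

If this happened on a set of positive measure, the Lusin–Privalov theorem [25] would make $\Omega_2'/\Omega_1'$ constant. But as $z\to0$ we have $\Omega_1'\to-i/2$, while $\Omega_2'\sim1/(2z)$. ∎

## V. Jitter

We now follow a typical soliton from $p=(x_j,0)$ to $p'=(x_j(t),t)$. We evaluate everything at
$$\lambda=\lambda_j+\zeta/t,\qquad|\zeta|\le2,\quad y=\operatorname{Im}\zeta>0 .$$
Limits and bounds in this section hold in $P^*$-probability.

**Lemma 5.** *Uniformly in $\zeta$,*
$$\frac1t\int_p^{p'}\omega_D=\tau_D(\lambda_j)+\frac{Q_j^D(p')-Q_j^D(p)}\zeta+\frac{o(1)}y .$$

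*Proof.* Cut the circle into equal arcs of length about $\varepsilon^4$. Let $J$ be the arc containing $\lambda_j$, together with its two neighbors. We let $t\to\infty$, then $\varepsilon\to0$, then $K\to\infty$.

By the ergodic theorem and Lemma 3, the polynomial part and the atoms outside $J$ together contribute $\tau_D(\lambda_j)$ in the limit. The atom at $\lambda_j$ gives the second term. It remains to bound the other atoms in $J$.

Call $j$ *good* if all of the following hold:

* $c$ varies by less than $\varepsilon$ on $J$;
* $|x_j(t)-x_j-c(\lambda_j)t|\le\varepsilon t$;
* at both times $0$ and $t$, the soliton is $K$-regular and isolated, with a large absolute constant $K'$.

The probability of being good tends to one.

Take a power of two $d_0\in[\varepsilon t,2\varepsilon t)$, and dyadic grids with a uniformly random offset. Let $\bar x$ be the last point of the $d_0$-grid below $x_j-10d_0$. Put $\bar x'=\bar x+d_0\lfloor c_Jt/d_0\rfloor$, where $c_J$ is the value of $c$ at the midpoint of $J$. Go from $p$ to $(\bar x,0)$, then to $(\bar x',t)$, then to $p'$.

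The first and last legs are unions of dyadic intervals. There are boundedly many of each size $d\le d_0$, and each lies within distance $Cd$ of the soliton's center. We regard the middle leg as one more piece, of size $d_0$. By Lemma 3(ii), up to an error of mean mass $o(t)$, its atoms in $J$ belong to solitons $k\ne j$ with $|x_k-\bar x|\le3d_0$.

Thus a piece of size $d$ carries a measure $\sigma$ whose mean total variation, summed over the arcs, is at most $Cd$. The good solitons that use this piece have eigenvalues separated by $\eta_t(d)$. We split $\sigma$ at distance $\eta_t(d)$ from $\lambda_j$.

*Distant atoms.* Throughout an interval of length $\eta_t(d)/2$ around $\lambda_j$, their contribution is bounded by a constant times the maximal Hilbert transform of $\sigma$ plus its Hardy–Littlewood maximal function. By the weak-type inequalities [25], it exceeds $Y$ for at most $C\|\sigma\|/(\eta_t(d)Y)$ of these solitons.

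Take $Y=t(d/t)^{1/4}$. The exceptional solitons then have density at most $C(d/t)^{1/4}$. Summing over $d$, the distant atoms contribute at most $C\varepsilon^{1/4}t$, except with probability $C\varepsilon^{1/4}$.

*Nearby atoms.* The error of mass $o(t)$ is negligible, because each of its atoms is near to at most two of the solitons using that leg. For the rest, an atom of soliton $k\ne j$ at site $x$ contributes at most $Ct/y$ times its mass times
$$\min\big(1,\ 1/(t|\lambda_k-\lambda_j|)\big).\tag{13}$$
It counts only if $|x-x_j|\le C\varepsilon t$ and $|\lambda_k-\lambda_j|\le C\eta_t(|x-x_j|)$. For the middle leg read $x=x_k$.

Fix $(x,k)$ and consider the good $j$ for which it counts. By isolation, boundedly many lie at each dyadic distance $d$. At most one of them has both $|\lambda_k-\lambda_j|\le r$ and $\eta_t(d)\ge Cr$. So at most $C\log(2+rt)$ of them have $|\lambda_k-\lambda_j|\le r$, and the sum of (13) over $j$ is bounded.

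For fixed $x-x_k$, this sum vanishes with probability tending to one, by Lemma 2 applied to $k$. The total mass of the atoms of $k$ is $P^*$-integrable. We exchange the roles of $j$ and $k$ by stationarity, and use dominated convergence. It follows that the nearby atoms contribute $o(t)/y$. ∎

The next result says that individual eigenvalues cannot be shifted without producing unbounded jitter.

**Proposition 6.** *Almost surely $a_j=\bar a(\lambda_j)$ for every $j$. For every test variable $\phi$, the conditional mean of $\phi a_j$, given $u$ and the auxiliary variables, is zero.*

*Proof.* We first estimate the endpoint terms in (10). Let $x$ be the center at either end. Since $\mu_x$ has an atom at $\lambda_j$ that is bounded below in probability,
$$y/(2t)\le|1-bg|\le K/(ty),$$
where from now on $K$ denotes a quantity bounded in probability. Differentiating the recursion gives
$$(\psi_x^-)^2Db_x=-\sum_{x'<x}\det(\Psi^-_{x'+1},DA_{x'}\Psi^-_{x'}),\tag{14}$$
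and there is a similar sum over $x'\ge x$ for $g$.

Let $G(x,x')=\psi^-_{\min(x,x')}\psi^+_{\max(x,x')}/\det(\Psi^+,\Psi^-)$ be the Green function. By (11),
$$|\delta b|+|\delta g|\le C|1-bg|^2\,\Gamma,\qquad\Gamma=\sum_{x'}(|v_{x'-1}|+|v_{x'}|)\,|G(x,x')|^2 .$$
Summing the increments of $|\Psi_2|^2-|\Psi_1|^2$ gives $\sum_{x'}|G(x,x')|^2\le C\operatorname{Re}M_{11}/\operatorname{Im}\lambda$. By stationarity,
$$E\int_0^{2\pi}\Gamma(\xi+i\eta)\,d\xi\le CE|v_0|/\eta .$$
Multiply by $\eta$, integrate over $\eta\le4/t$, and use the subharmonicity of $\Gamma$. This yields $\Gamma\le Kt^2y^{-3}$, and hence $|\delta b|+|\delta g|\le Ky^{-5}$.

The same estimate shows that sites where $|v|$ is large contribute little. For the remaining sites we use the spectral theorem, by which $(\lambda-\lambda_j)G(x,\cdot)$ converges in $\ell^2$ to a multiple of the eigenfunction. So for fixed $\zeta$, (14) and its counterpart give
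$$\frac1t\,\frac{g\,Db}{1-bg}=-\frac{Q_j^D}\zeta+o(1),\qquad
\frac1t\,\frac{b\,Dg}{1-bg}=-\frac{\Sigma_j^D-Q_j^D}\zeta+o(1).$$
The endpoint terms in (10) thus cancel the pole in Lemma 5. For fixed $\zeta$ we obtain
$$\frac{Df}t\to\tau_D(\lambda_j),\qquad\frac{\delta M_{21}}{tM_{21}}\to\frac{a_j}\zeta,\qquad
\frac{M_{21}}t=\frac{m_*}\zeta+o(1),\tag{15}$$
where $|m_*|=2q_j(x)$ at each end. We also have the uniform bounds $|\partial f|\le Kt/y$ and $|\delta f|\le Kty^{-6}$. The first of these uses the Schwarz–Pick inequality for $b$.

Let $f_0$ be the value of $f$ at $\zeta=i$. Consider the entire functions of $\zeta$
$$e^{-|\operatorname{Re}f_0|}\,U/t\qquad\text{and}\qquad e^{-|\operatorname{Re}f_0|}\,\delta U/t^2 .$$
By (8) and reflection, they are bounded by $K|\operatorname{Im}\zeta|^{-K}$ in $|\zeta|\le2$. The logarithm of this bound is integrable on circles. By subharmonicity they are bounded in $|\zeta|\le1$, real axis included.

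Outside an event of arbitrarily small probability, we may therefore extract limits that are holomorphic at $\zeta=0$. By (8),
$$2U_{21}=-e^fM_{21}(p)+e^{-f}M_{21}(p').$$
Write $\tau=\tau_\partial(\lambda_j)$. By (15) the limits of this entry are
$$\frac{c_1e^{\tau\zeta}+c_2e^{-\tau\zeta}}\zeta
\qquad\text{and}\qquad
\frac{c_1e^{\tau\zeta}(\tau_\delta+a_j/\zeta)+c_2e^{-\tau\zeta}(-\tau_\delta+a_j/\zeta)}\zeta,$$
with $c_1,c_2$ not both zero. The first has no pole, so $c_2=-c_1\ne0$. The second then has residue $2c_1(\tau_\delta+a_j\tau)$, which must vanish.

By Lemma 4, $a_j=-\tau_\delta(\lambda_j)/\tau_\partial(\lambda_j)$. This is a function of $\lambda_j$ and $\mathcal I'$, so it equals $\bar a(\lambda_j)$.

For the second assertion, note that the $x$-component of $\omega_\delta$ is $v_x\cdot\nabla_xF$, where
$$F=\tfrac12|u_x|^2+\log\big[(1+\bar\alpha_xg_{x+1})(1-b_xg_x)\big].$$
Apply (5) and average over large $x$. This gives $E\big[\phi\,E[\omega_\delta|\mathcal I']\big]=0$ for all $\lambda$. Stieltjes inversion gives $E[\phi\int_J\bar a\,d\nu]=0$ for every arc $J$.

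We may multiply $\phi$ by any bounded function of finitely many sites and of the auxiliary variables. So the same identity holds conditionally on $u$ and those variables. Finally, the $\nu$-average of $\bar a$ over the dyadic arc containing $\lambda_j$ converges to $a_j$ in $L^1(P^*)$ as the arc shrinks. ∎

## VI. Optical Fiber Channel Capacity

We now return to the signal $Z$. Let $\pi$ be the density of the variables of a box of length $m$ given $\Xi$, and label the eigenvalues in increasing order. By (B1),
$$S_i:=\partial_{\theta_i}\log\pi=\text{const}\cdot E[a_i^{\rm box}\,|\,\Xi,\text{box}]-\kappa w_i .$$
We first let $n,L\to\infty$ at fixed $m$. An $\mathcal I$-measurable union of arcs from a fixed finite grid can be approximated in probability by one that depends on finitely many sites to the left of the box. We make this replacement without further comment.

Call a soliton $(K,m)$*-confined* if its mass outside some interval of $K$ sites is at most $e^{-\log^2m}$. Suppose that this interval lies in the interior of the box and that the gap is at least $m^{-6}$. By (B3) the soliton is then *matched* with a box eigenvalue. The eigenvalues and eigenfunctions agree to within $O(m^{-100})$, and distinct solitons have distinct partners. By (11), stationarity and the Cauchy–Schwarz inequality, the expected sum of $|a_i^{\rm box}-a_j|$ over matched pairs is $o(1)$.

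Let $\mathcal G$ be a union of arcs as above. Apply Proposition 6 with $\phi$ equal to $1[\lambda_i\in\mathcal G]$ times the sign of $E[a_i^{\rm box}|\Xi,\text{box}]$. The matched eigenvalues contribute $o(1)$. For the others use (11) and $\sum_iq_i(x)=1$. We obtain
$$\limsup_{n,L\to\infty}E\sum_{\lambda_i\in\mathcal G}|S_i|\le C\big(m\,E\#\{\text{unmatched }\lambda_i\in\mathcal G\}\big)^{1/2}+C.\tag{16}$$
The typical soliton is $(\sqrt m,m)$-confined with probability tending to one. Together with Lemma 1(i), this gives
$$\limsup_{n,L\to\infty}E\sum_i|S_i|=o(m).\tag{17}$$

We need a quantitative form of (17), and (17) itself supplies it. Put
$$y_j(x)=\log\frac{\sum_{x'<x}q_j(x')}{\sum_{x'\ge x}q_j(x')},\qquad\mathrm{wd}_A(j)=\#\{x:|y_j(x)|\le A\}.$$

**Lemma 7.** *For $A\ge1$,*
$$P^*\big(\gamma(\lambda_j)>\gamma_0,\ \mathrm{wd}_A(j)>K\big)\le\frac{CA}{K\gamma_0}.$$

*Proof.* Work in a box of length $m\to\infty$. By (B2), adding $r$ to $\theta_i$ adds $r$ to every $y_i(x)$. The average over $r\in[0,\Delta]$ of the indicator of $\mathrm{wd}_{A+1}(i)>K$ is therefore at most
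$$\min\Big(1,\ \frac{2(A+1)\,\mathrm{wd}_{A+1+\Delta}(i)}{K\Delta}\Big).$$
Sum over the eigenvalues in those arcs of a fine grid on which $\gamma\ge\gamma_0$. By (17), the averaging over $r$ changes the expectation of this sum by only $\Delta\,o(m)$.

All but $o(m)$ of the eigenvalues are matched, so we may pass to $P^*$ and then refine the grid. Finally let $\Delta\to\infty$, and use $\mathrm{wd}_B(j)/B\to1/\gamma(\lambda_j)$. ∎

Lemma 1(iii) gives $P^*(\gamma\le\gamma_0)=o(1/\log(1/\gamma_0))$. Taking $A=\log^2m+1$ in Lemma 7, we find for any fixed $a>0$ that
$$P^*\big(j\text{ is not }(m^a,m)\text{-confined}\big)=o(1/\log m).\tag{18}$$

Now cut the circle into $\lfloor\sqrt m\rfloor$ equal arcs. Let $\mathcal G$ be the union of those on which $\gamma\ge m^{-1/16}$ throughout. By Lemma 1(ii) and (iii), $E\nu(\mathcal G^c)=o(1/\log m)$.

By (B3), the expected number of box eigenvalues in $\mathcal G$ is $mE\nu(\mathcal G)+O(\sqrt m)$. The expected number of solitons with center in the box and eigenvalue in $\mathcal G$ is $mE\nu(\mathcal G)$. By Lemma 7 with $K\approx\sqrt m$, and Lemma 1(i) and (ii), all but $O(m^{3/4})$ of these solitons are matched with eigenvalues in $\mathcal G$. So (16) gives
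$$\limsup E\sum_{\lambda_i\in\mathcal G}|S_i|\le Cm^{7/8},\qquad
\limsup E\#\{\lambda_i\notin\mathcal G\}=o(m/\log m).\tag{19}$$

**Proof of the Theorem.** Let $\hat Z$ be $Z$ rounded to a grid of fixed step $\varepsilon_0$. All grids below have independent uniform offsets, on which we condition. Applying (6) to each real coordinate, given all the others, gives
$$I(X';Z|\hat Z)\le Cn\varepsilon_0 .$$
Split the ring into boxes and apply the chain rule. The last $\sqrt n+m$ sites contribute $o(n)$. By shift invariance,
$$\limsup\frac1nI(X';Z)\le C\varepsilon_0+\frac1{m-1}\limsup I(\Xi;\hat Z_{\rm box}).\tag{20}$$
It suffices to show that the last information is $o(m)$.

Take $m=\ell^{200}$ and $\Delta=\ell^{13}$, with $\ell\to\infty$. Divide the box into *segments* of $\ell^{12}$ sites, and these into *blocks* of $\ell$ sites. Each block is closed as a box of length $\ell$, with its own auxiliary variables. Let $\hat\lambda$ denote rounding to arcs of length $2\pi m^{-12}$, and $\hat\theta$ rounding to intervals of length $\Delta$.

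Sample the increasing sets $I_k$ of (B2). Assign each box eigenvalue to the segment during which it enters. We compare two unordered lists:

* $\mathcal A$ lists the rounded box eigenvalues, each with its assigned segment;
* $\mathcal B$ lists the rounded eigenvalues of all the blocks, each with the segment containing its block.

Then
$$\begin{aligned}I(\Xi;\hat Z_{\rm box})\le{}&H(\hat Z_{\rm box}|\hat\lambda,\theta)+I(\Xi;\theta|\hat\lambda,\hat\theta)\\&+H(\hat\lambda,\hat\theta|\mathcal A)+H(\mathcal A|\mathcal B)+I(\Xi;\mathcal B).\end{aligned}$$
We show that each term is $o(m)$. We repeatedly use the following form of Fano's inequality. If a list of $O(m)$ integers of mean size $m^{O(1)}$ can be predicted with $o(m/\log m)$ errors on average, then its conditional entropy is $o(m)$.

*First term.* With probability $1-O(1/m)$, the gap is at least $m^{-6}$ and $\max|Z_x|\le m$. By (7), $(\hat\lambda,\theta)$ then determines the box to within $O(m^{-3})$. This determines $\hat Z_{\rm box}$ except with probability $O(1/m)$.

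*Second term.* It is at most
$$\sum_i\big[\log\Delta-h(\theta_i\,|\,\Xi,\lambda,\theta_{\ne i},\hat\theta_i)\big].$$
Apply (6). Use $\log(1+\Delta r)\le\Delta r$ when $\lambda_i\in\mathcal G$, and $\log(1+\Delta r)\le\log\Delta+r$ otherwise. By (17) and (19), the sum is at most
$$C\Delta m^{7/8}+o(m/\log m)\log\Delta+o(m)=o(m).$$

*Third term.* For $|I|=k$ and $i\notin I$, (B2) gives
$$\frac{P(I_{k+1}=I\cup\{i\})}{P(I_k=I)}=w_ie^{R_k}\prod_{l\in I}|z_i-z_l|^2 .$$
The sum of this ratio over $i\notin I_k$ has mean at most $m$. So does the sum of its reciprocal over $i\in I_{k+1}$, with $I=I_{k+1}\setminus\{i\}$.

Apply Markov's inequality at both ends of each segment $[k,k')$. With probability $1-O(1/m)$, every $i\in I_{k'}\setminus I_k$ satisfies
$$\Big|\theta_i+R_k+\sum_{l\in I_k}\log|z_i-z_l|^2\Big|\le C\big(\ell^{12}+R_{k'-1}-R_k+|\kappa|\big).$$
When the gap is at least $m^{-6}$, the list $\mathcal A$ determines $\hat\lambda$, and determines the sum over $I_k$ to within $O(1)$. The integer parts of the $R_k$, one for each segment, have total entropy $o(m)$.

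Given these data we can predict $\theta_i$ with an error of mean size $O(\ell^{12})$. Since $\Delta=\ell^{13}$, we predict $\hat\theta$ with $O(m/\ell)$ errors on average.

*Fourth term.* Consider a $(\sqrt\ell,m)$-confined soliton whose interval lies inside a block. By (B3) it gives an eigenvalue of that block and an eigenvalue of the box, and these agree to within $O(m^{-100})$. By (B2) the box eigenvalue is assigned to the segment of that block, except with negligible probability.

Such a soliton therefore gives a common entry of $\mathcal A$ and $\mathcal B$. When the gap is at least $m^{-6}$, distinct solitons give distinct entries. Both lists have $m$ entries. By (18) they differ in $o(m/\log m)$ entries on average.

*Fifth term.* Cut the circle into $\ell^{11}$ coarse arcs, compatible with the fine grid. Fix a block, list its eigenvalues in random order, and condition on $\Xi$ and everything outside the block.

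A *cell* is a product of $\ell$ coarse arcs, at a fixed value of the block's $\theta$. Call it good if it contains a point with gap at least $2\ell^{-6}$ and $\max|Z_x|\le\ell$. By Lemma 1(i), the block lies in a good cell with probability $1-O(1/\ell)$.

Throughout a good cell, (7) gives $|\partial Z_x/\partial\lambda_i|\le C\ell^8$. By (4) and (B1), the derivatives of the density in the $\lambda_i$ have total mean $L^1$ norm at most $C\ell^{10}$ on the good cells. We apply the $L^1$ Poincaré inequality on each cell. Given their coarse arcs, the eigenvalues are then independent and uniform in those arcs, up to a mean total variation error $O(1/\ell)$.

After rounding, the entropy of their positions within the arcs falls short of its maximum by $O(\log m)$ per block. The total deficit is $O(m\log m/\ell)$.

If the positions were exactly independent and uniform, the law of the unordered list $\mathcal B$ would depend only on the number of entries in each pair (segment, coarse arc). There are $m/\ell$ such pairs, so these counts have entropy $O(m\log m/\ell)$. By data processing, $I(\Xi;\mathcal B)$ is at most the entropy of the counts plus the deficit. This is $o(m)$.

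Letting $m\to\infty$ and then $\varepsilon_0\to0$ in (20) completes the proof. ∎

For this channel, the answer to the question raised at the end of [1] is that jitter removes the entire rate at long distance, for the Gaussian input and for every other. The argument uses compactness, so it does not say how long the fiber must be. It also uses the real spectrum of the defocusing problem, and noise that acts all along the fiber. The corresponding statements for bright solitons, for the continuum equation, and for a fixed number of lumped amplifiers are not proved here.
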